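# A sharp computational threshold for multi-marginal optimal transport with maximum mean discrepancy penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the penalty weights for which the multi-marginal Monge problem, penalized by the maximum mean discrepancy, can be solved efficiently in high dimension. For quadratic costs and smooth radial kernels, the answer depends on one explicit eigenvalue $\theta$. The problem is solvable in polynomial time if $\theta<1$ and in quasi-polynomial time if $\theta=1$, and it is NP-hard if $\theta>1$. For the kernel $e^{-|x-y|^2}$, the barycenter cost and equal weights, the critical weight is $1/2$ for every number of marginals. Below this weight, the running time is also polynomial in the number of marginals.

## 1 Introduction

The purpose of this paper is to decide for which weights the following problem of Nakano and Saito [1] is tractable. Given probability measures $\mu_1,\dots,\mu_N$ on $\mathbb R^d$ and weights $\lambda_2,\dots,\lambda_N>0$, minimize

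$$
M_\lambda(T)=\int c(x,T_2(x),\dots,T_N(x))\,\mu_1(dx)+\sum_{i=2}^N\lambda_i\,\gamma_K(T_i\sharp\mu_1,\mu_i)^2 \tag{1}
$$

over Borel maps $T_i:\mathbb R^d\to\mathbb R^d$. Here $\gamma_K$ is the maximum mean discrepancy (MMD) of a kernel $K(x,y)=\phi(|x-y|^2)$. We consider the costs $c=\sum_{i<j}a_{ij}|x_i-x_j|^2$. They include the barycenter cost $a_{ij}\equiv1$ of the convergence theorem in [1], and the chain cost of its experiments.

Problem (1) was proposed for large-scale computation. The convergence theorems of [1, 2] concern nearly global minimizers, and do not address the cost of finding them. Without penalization, the discrete Kantorovich problem is a linear program of polynomial size for each fixed $N$. Altschuler and Boix-Adserà [3] proved that, for the barycenter cost, it is NP-hard when both $N$ and $d$ grow.

With MMD penalties, one obtains a convex quadratic program by confining the plan to the sample points [4]. In (1), however, the maps may take any values. For MMD optimization with free positions, local convergence results are available; see, e.g., [5]. For the related problem of maximizing a Gaussian kernel density estimate, Lee et al. [6] give a global method in high dimension. Its running time is exponential in $\varepsilon^{-2}$, where $\varepsilon$ is the accuracy.

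We show that the complexity of (1) is governed by

$$
\theta=\max_{u\neq0}\frac{\kappa\sum_{i=2}^N\lambda_i|u_i|^2}{Q(u)},\qquad \kappa=-2\phi'(0),\qquad Q(u)=c(0,u_2,\dots,u_N). \tag{2}
$$

This number depends neither on $d$ nor on the marginals. We obtain: (i) a polynomial-time algorithm for $\theta<1$, although $M_\lambda$ need not be convex there; (ii) a quasi-polynomial algorithm for $\theta=1$; (iii) NP-hardness for every fixed choice of weights with $\theta>1$. Thus penalization makes even the two-marginal problem hard. On the other hand, for the barycenter cost and weights below the threshold, the difficulty found in [3] for large $N$ disappears. To our knowledge, no such threshold was known for a penalized transport problem.

The algorithm uses three known tools: the conditional gradient method [7, 8], Maurey's sampling argument [9], and a grid search over a few nonconvex directions, as in Vavasis [10]. The reduction uses the Motzkin–Straus theorem [11] in Nesterov's cubic form [12]. Our task is to show that the two constructions meet exactly at $\theta=1$. An analogous spectral threshold occurs in sampling from Ising models [13, 14].

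Section 2 collects the properties of the kernels. Section 3 describes the algorithm and evaluates $\theta$ in examples. The theorems are stated and proved in Section 4.

## 2 Embeddings with radial kernels

For a finite signed measure $\nu$, write $\|\nu\|_K^2=\iint K\,d\nu\,d\nu$. Then $\gamma_K(\mu,\nu)=\|\mu-\nu\|_K$ (see [15]). By Schoenberg's theorem [16], the continuous radial kernels that are positive definite in every dimension are the scale mixtures of Gaussians. Accordingly, we take

$$
K(x,y)=k(x-y),\qquad k(z)=\phi(|z|^2),\qquad \phi(t)=\mathbb E\,e^{-\xi t},\qquad \mathbb E[\xi^{2+\beta}+\xi^{-\beta}]<\infty, \tag{3}
$$

where $\xi$ is a positive random variable and $0<\beta\le1/4$. Examples are:

- the Gaussian kernel $\phi(t)=e^{-\alpha t}$, with $\kappa=2\alpha$;
- the inverse multiquadric $\phi(t)=(1+t)^{-\alpha}$, with $\kappa=2\alpha$;
- the normalized Matérn kernel of order $\alpha>2$, for which $1/(4\xi)$ has the Gamma law of shape $\alpha$, and $\kappa=1/(2\alpha-2)$.

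The following facts are obtained by averaging their Gaussian versions over $\xi$. We have $0<\phi\le1$ and $\phi(t)\le Ct^{-\beta}$. The derivatives of $k$ up to order four are bounded in operator norm, uniformly in $d$, and

$$
\nabla k(z)=2\phi'(|z|^2)z,\qquad \nabla^2k(z)=2\phi'(|z|^2)I+4\phi''(|z|^2)zz^{\mathsf T}\succeq-\kappa I. \tag{4}
$$

The function $r(t)=\phi(t)-1+\kappa t/2$ is convex and increasing, and

$$
r(t)\ge C^{-1}\min\{t,t^2\},\qquad 0\le\tfrac12\phi''(0)t^2-r(t)\le Ct^{2+\beta}. \tag{5}
$$

We also use the standard bounds

$$
\|\delta_x-\delta_y\|_K^2\le\min\{2,\kappa|x-y|^2\},\qquad \sup|k*\nu|\le\|\nu\|_K,\qquad \mathbb E\|\hat\mu-\mu\|_K^2\le1/m, \tag{6}
$$

where $\hat\mu$ is the empirical measure of $m$ independent samples from a probability measure $\mu$.

Constants $C$ may depend on $K$, $c$ and $\lambda$, but never on $d$ or the marginals. Sums over $i$ run from $2$ to $N$, and $\ell=\sum_i\lambda_i$.

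## 3 Algorithm and examples

### 3.1 Conditional gradient algorithm

A *plan* $\pi$ is the law of a pair $(X,U)$, where $X\sim\mu_1$ and $U=(U_2,\dots,U_N)$ is a square-integrable vector of displacements. Writing $\mathcal L$ for the law of a random vector, put

$$
\nu_i=\mathcal L(X+U_i),\qquad J(\pi)=\mathbb E\,Q(U)+\sum_i\lambda_i\|\nu_i-\mu_i\|_K^2,\qquad V=\inf_\pi J(\pi).
$$

The choice $U_i=T_i(X)-X$ gives $J=M_\lambda(T)$.

Suppose that each $\mu_i$ is an empirical measure of $M$ points, the source points being distinct. We then denote by $F(T)$ the expression (1) with each $\gamma_K^2$ replaced by its unbiased estimator. Up to a positive factor and an additive constant, $F$ is the training objective of [1]. The next lemma shows that $V$ describes both the population problem and the training problem.

**Lemma 1.**

(a) *If each $\mu_i$ is replaced by a law $\mu_i'$ admitting a coupling with $\mathbb E\min\{1,|X_i-X_i'|\}\le s$, then $V$ changes by at most $Cs$.*

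(b) *If $\mu_1$ is atomless with finite second moment, then $V=\inf_TM_\lambda(T)$. The maps may be restricted to any class of networks that is dense in $L^2(\mu_1)$.*

(c) *In the empirical case, $|\inf_TF-V|\le C/M$. A finitely supported plan $\pi$ can be rounded in polynomial time to a map with $F(T)\le J(\pi)+C/M$.*

*Proof.* For (a), keep $U$, replace $X$ by the coupled point $X'$, and use (6).

For (b), approximate $U$ in $L^2$ by a finitely valued vector. Cut $\mathbb R^d$ into small cubes, and split each cube into pieces whose $\mu_1$-masses reproduce the conditional law of $U$ on that cube. This defines a deterministic displacement with the same transport cost. By (6), its penalties converge as the cubes shrink. The last assertion follows from the continuity of $M_\lambda$ on $L^2(\mu_1)$.

For (c), removing the diagonal terms gives $|F-M_\lambda|\le2\ell/M$. Draw the displacements of the $M$ source points independently from their conditional laws under $\pi$. The expectation of $M_\lambda$ is $J(\pi)$ plus a variance term of at most $\ell/M$. The draws can be fixed one at a time by the method of conditional expectations. ∎

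The derivative of $J$ at $\pi$ is represented by

$$
\Psi_x(u)=Q(u)+2\sum_i\lambda_i\,k*(\nu_i-\mu_i)(x+u_i). \tag{7}
$$

The main work is to minimize this nonconvex function globally. The procedure is summarized below. The radius $\rho$, the list of centers and the matrices $B$ are constructed in Section 4.

> **Algorithm 1.**
> **Data:** finitely supported marginals, an accuracy, and weights with $\theta<1$.
> **Result:** a plan $\pi$.
>
> Start from $\pi=\mathcal L(X,0)$. For $t=1,2,\dots,t_*$:
>
> 1. For each atom $x$ of $\mu_1$, list centers $u^0$, one of which is within $\rho$ of a minimizer of $\Psi_x$ in every component.
> 2. For each center, form a positive semidefinite matrix $B$ of low rank. For each $e$ in a grid of $u^0+\operatorname{range}B$, minimize the convex function $\Psi_x(u)+(u-e)^{\mathsf T}B(u-e)$ subject to $\max_i|u_i-u_i^0|\le\rho$.
> 3. Let $u(x)$ be the point found with the smallest value of $\Psi_x$.
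> 4. Set $\pi\leftarrow(1-1/t)\pi+(1/t)\mathcal L(X,u(X))$.

### 3.2 Examples

Write $Q(u)=\sum_{i,j}A_{ij}\,u_i\cdot u_j$ with $A$ symmetric.

**The barycenter cost.** Here $A=NI-\mathbf 1\mathbf 1^{\mathsf T}$. Hence $\theta<1$ if and only if

$$
\kappa\lambda_i<N\ \text{ for all }i,\qquad\text{and}\qquad\sum_{i=2}^N\frac1{N-\kappa\lambda_i}<1.
$$

For equal weights $\lambda$, we have $\theta=\kappa\lambda$.

**The chain cost.** Take $c=|x_1-x_2|^2+|x_2-x_3|^2$, $K=e^{-|x-y|^2}$ and equal weights. The critical weight is $(3-\sqrt5)/4\approx0.191$. The weights $1,10,100,1000$ used in [1] all exceed it. Those experiments are two-dimensional, whereas our lower bound concerns the worst case in growing dimension.

**Convexity fails before the threshold.** Let $N=2$, $d=1$, $c=|x-y|^2$, $K=e^{-|x-y|^2}$ and $\mu_2=\delta_{\sqrt{3/2}}$. At $T\equiv0$, the second variation of $M_\lambda$ in a centered direction of unit $L^2$ norm is $2-2\lambda(2+4e^{-3/2})$. This is negative for $\lambda\ge0.346$, while the threshold is $1/2$.

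## 4 Complexity results

We work under the following conditions.

**(H1)** The numbers $a_{ij}\ge0$ and $\lambda_i>0$ are rational. The graph on $\{2,\dots,N\}$ with edges $a_{ij}>0$ is connected, and some $a_{1j}$ is positive.

**(H2)** The kernel satisfies (3). The functions $\phi,\phi',\phi''$ and the number $\phi'''(1)$ are computable in time polynomial in the length of the argument and the number of digits required.

*Remark.* Under (H1), the matrix $A$ is positive definite and irreducible, and its off-diagonal entries are nonpositive. Both costs in Section 3.2 satisfy (H1).

An *input* consists of finitely supported marginals with rational atoms and masses. The dimension is part of the input, and $n$ denotes the total bit length. To *solve the problem to accuracy* $\varepsilon\in(0,1/4]$ means to output a plan with $J(\pi)\le V+\varepsilon$ and a number within $\varepsilon$ of $V$.

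**Theorem 1.** *Fix $N\ge2$, $c$, $K$ and $\lambda$ satisfying* (H1) *and* (H2).

(i) *If $\theta<1$, the problem can be solved deterministically to accuracy $\varepsilon$ in time $(n/\varepsilon)^C$.*

(ii) *If $\theta=1$, the same can be done in time $(n/\varepsilon)^{C\log^3(1/\varepsilon)}$.*

(iii) *If $\theta>1$, then for every fixed $\eta>0$ it is NP-hard to compute $V$ within $n^{-\eta}$.*

**Theorem 2.** *Fix $K$ satisfying* (H2) *and $\delta\in(0,1)$. For the barycenter cost, let $N$ and the weights be part of the input, with $\theta\le1-\delta$. Then the problem can be solved to accuracy $\varepsilon$ in time $(n/\varepsilon)^{C(K,\delta)}$.*

**Corollary 3.** *In the setting of Theorem 1, the following hold.*

(a) *Let the marginals be finite mixtures of uniform laws on rational cubes, and let $T$ range over a class of networks dense in $L^2(\mu_1)$. Approximating $\inf_TM_\lambda$ within $\varepsilon$, with $1/\varepsilon$ given in unary, can be done in randomized polynomial time if $\theta<1$, and is NP-hard if $\theta>1$.*

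(b) *For $M$ samples per marginal, a map with $F(T)\le\inf F+C/M$ can be found in polynomial time if $\theta<1$. If $\theta>1$, computing $\inf F$ within $M^{-\eta}$ is NP-hard for every fixed $\eta>0$.*

*Remark.* Unless NP has quasi-polynomial algorithms, the approximation problem is therefore NP-hard exactly when $\theta>1$. We do not know whether polynomial time is possible at $\theta=1$. Matérn kernels of order at most $2$ are not covered. The exponents are not optimized, and we make no claim of practical speed.

The upper bounds rest on two lemmas. The first will place the minimizers of (7) near the span of a few atoms.

**Lemma 2.** *Let $\nu,\mu$ be finitely supported probability measures, and put $G=-\nabla k*(\nu-\mu)$. For each $y\in\mathbb R^d$ and $m\in\mathbb N$, there are at most $2m$ atoms of $\nu+\mu$ with the following property. If a subspace $E$ contains these atoms and $y^\perp$ is the component of $y$ orthogonal to $E$, then*

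$$
G(y)\cdot y^\perp\le-2\phi'(|y^\perp|^2)\,|y^\perp|^2+Cm^{-1/2}|y^\perp|.
$$

*The constant depends only on $K$.*

*Proof.* The vector $G(y)$ is the expectation of the bounded vector $\nabla k(y-b)-\nabla k(y-a)$, where $a\sim\nu$ and $b\sim\mu$. Hence some average of $m$ realizations is within $Cm^{-1/2}$ of $G(y)$. For $a\in E$, (4) gives

$$
\nabla k(y-a)\cdot y^\perp=2\phi'(|y-a|^2)\,|y^\perp|^2 .
$$

The terms coming from $\mu$ are thus nonpositive. For the others, use $|y-a|\ge|y^\perp|$ and the fact that $-\phi'$ decreases. ∎

The second lemma shows that a target contributes only logarithmically many nonconvex directions.

**Lemma 3.** *Let $\delta\in(0,1)$, $L=1+\log(1/\delta)$ and $\rho=\rho_0/\sqrt L$, where $\rho_0\in(0,1)$ is small enough, depending only on $K$. For every probability measure $\mu$ and every $y^0$, there is an explicit matrix $B_0\succeq0$ with $\operatorname{rank}B_0\le96L$ and $\operatorname{tr}B_0\le48\kappa L$, such that*

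$$
\nabla^2(k*\mu)(y)\preceq\kappa\delta I+B_0\qquad\text{whenever }|y-y^0|\le\rho .
$$

*Proof.* Put $g(t)=\kappa\delta/2-\phi'(t)$, so that $0<g\le\kappa$. The inequality $se^{-s}\le Le^{-s}+e^{-L}$, applied with $s=\xi t$, gives $t\phi''(t)\le Lg(t)$. The ratio $\phi''/(-\phi')$ is nonincreasing by the Cauchy–Schwarz inequality, so $\phi''\le Cg$ as well. Consequently $\sqrt t\,\phi''(t)\le C\sqrt L\,g(t)$, and $z\mapsto\log g(|z|^2)$ is $C\sqrt L$-Lipschitz. For small $\rho_0$, we therefore have

$$
8\rho^2\phi''\le g,\qquad\text{and}\qquad\tfrac12\le g(|z|^2)/g(|z^0|^2)\le2\quad\text{if }|z-z^0|\le\rho .
$$

Write $z^0=|z^0|e$ with $|e|=1$. Then $zz^{\mathsf T}\preceq2|z^0|^2ee^{\mathsf T}+2\rho^2I$ and

$$
\phi''(|z|^2)\,|z^0|^2\le2\phi''(|z|^2)(|z|^2+\rho^2)\le3L\,g(|z|^2).
$$

Substituting in (4), we obtain

$$
\nabla^2k(z)\preceq\kappa\delta I+g(|z|^2)\bigl(24L\,ee^{\mathsf T}-I\bigr)\preceq\kappa\delta I+g(|z^0|^2)\bigl(48L\,ee^{\mathsf T}-\tfrac12I\bigr).
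$$

Take $z=y-a$ and $z^0=y^0-a$, and put $S=\int g(|z^0|^2)\,ee^{\mathsf T}\mu(da)$. Let $B_0$ be the positive part of $48LS-\frac12(\operatorname{tr}S)I$. Fewer than $96L$ eigenvalues of $S$ exceed $\operatorname{tr}S/(96L)$, and $\operatorname{tr}S\le\kappa$. The assertions follow. ∎

*Proof of Theorem 1* (i) *and* (ii).

**Step (i). Reduction to (7).** For two plans $\pi,\pi'$ and $s\in[0,1]$,

$$
J((1-s)\pi+s\pi')=J(\pi)+s\int\Psi_x(u)\,d(\pi'-\pi)+s^2\sum_i\lambda_i\|\nu_i'-\nu_i\|_K^2 .
$$

The last sum lies in $[0,2\ell]$. Taking $s=1$ shows that the infimum of the integral over $\pi'$ is at most $V-J(\pi)$. Suppose that Algorithm 1 minimizes every $\Psi_x$ within $\varepsilon/2$. Then the error $\mathcal E_t=J(\pi)-V$ after round $t$ satisfies

$$
t\mathcal E_t\le(t-1)\mathcal E_{t-1}+\varepsilon/2+2\ell/t .
$$

Thus $\mathcal E_t\le\varepsilon/2+2\ell(1+\log t)/t$. Polynomially many rounds suffice, and all measures have polynomially many atoms. By translation, it remains to minimize $\Psi=\Psi_0$.

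**Step (ii). The list of centers.** Assume $\theta\le1-\delta$, and take $L,\rho$ from Lemma 3. Put $G_i=-\nabla k*(\nu_i-\mu_i)$. A minimizer $u$ of the coercive function $\Psi$ satisfies

$$
(Au)_i=\lambda_iG_i(u_i), \tag{8}
$$

and so $|u|\le C$. Apply Lemma 2 at each $u_i$, and let $E$ be the span of all the selected atoms. Multiplying (8) by $u_i^\perp$ and summing gives

$$
\kappa\sum_i\lambda_i|u_i^\perp|^2\le Q(u^\perp)\le-2\sum_i\lambda_i\phi'(|u_i^\perp|^2)\,|u_i^\perp|^2+Cm^{-1/2}|u^\perp| .
$$

On bounded intervals, $\kappa+2\phi'(t)\ge C^{-1}t$. Hence $|u^\perp|^4\le Cm^{-1/2}|u^\perp|$, that is, $|u^\perp|\le Cm^{-1/6}$. This estimate uses only $\theta\le1$, so it does not deteriorate as $\delta\to0$.

Choose $m=\lceil C\rho^{-6}\rceil=O(L^3)$, so that $|u^\perp|\le\rho/2$. Enumerate the spans $E$ of at most $2mN$ atoms. In each $E^{N-1}$, take a grid that is a $\rho/2$-net of the ball $|u|\le C$. This gives $(nL/\varepsilon)^{CL^3}$ centers, one of which is within $\rho$ of $u$.

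**Step (iii). Convex subproblems.** For a center $u^0$, let $B_i$ be the matrix given by Lemma 3 for $\mu_i$ and $u_i^0$. Put $B=\bigoplus_i\lambda_iB_i$. On the set $\max_i|u_i-u_i^0|\le\rho$, (2) and (4) give

$$
\tfrac12z^{\mathsf T}\nabla^2\Psi(u)z\ge Q(z)-\kappa(1+\delta)\sum_i\lambda_i|z_i|^2-z^{\mathsf T}Bz\ge\delta^2Q(z)-z^{\mathsf T}Bz. \tag{9}
$$

Thus, for every $e$, the function $\Psi(u)+(u-e)^{\mathsf T}B(u-e)$ is strongly convex on this set and majorizes $\Psi$.

The rank and the norm of $B$ are at most $CL$. Hence there is a grid of $(CL/\varepsilon)^{CL}$ points in $u^0+\operatorname{range}B$ such that, at each $u$ in the set, the added term is at most $\varepsilon/8$ for some grid point $e$. Projected gradient descent solves each convex problem within $\varepsilon/8$ in polynomial time. The best point found minimizes $\Psi$ within $\varepsilon/2$.

The spans are computed in rational arithmetic. Everything else needs only inverse polynomial precision, because the functions are Lipschitz on these sets and (9) has the margin $\delta^2Q$. We round each output to this precision, so the bit lengths remain polynomial. The total time is $(nL/\varepsilon)^{CL^3}$.

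For $\theta<1$, take $\delta=1-\theta$. For $\theta=1$, replace $\lambda$ by $(1-\delta)\lambda$ with $\delta=\varepsilon/C$. This changes $J$ by at most $2\ell\delta$, and the constants above are uniform for $\delta\le1/2$. Rescaling $\varepsilon$ and evaluating $J(\pi)$ completes the proof. ∎

*Proof of Theorem 2.* In this proof, $C$ depends only on $K$. We have $A^{-1}=(I+\mathbf 1\mathbf 1^{\mathsf T})/N$, so $|z_i|^2\le2Q(z)/N$. Testing (2) with equal displacements gives $\kappa\ell\le N$. Step (i) above is unchanged.

For Step (ii), put $\bar u=N^{-1}\sum_iu_i$. Equation (8) becomes

$$
u_i=\bar u+\frac{\lambda_i}{N}G_i(u_i),\qquad \bar u=\frac1N\sum_i\lambda_iG_i(u_i).
$$

In particular, $|\bar u|\le C$ and $|u_i|\le C$. Call $i$ *heavy* if $\lambda_i>N/\sqrt m$, and *light* otherwise. There are at most $\sqrt m/\kappa$ heavy indices, and $|u_i-\bar u|\le Cm^{-1/2}$ for light $i$.

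Apply Lemma 2 at $u_i$ for each heavy index. Apply it once more at $\bar u$, to the $\lambda$-weighted averages of the light $\nu_i$ and of the light $\mu_i$. Let $E$ be the span of the selected atoms. For light $i$, replacing $u_i$ by $\bar u$ changes both $G_i(u_i)\cdot u_i^\perp$ and $|u_i^\perp|^2$ by at most $Cm^{-1/2}$. Hence (8) yields

$$
Q(u^\perp)\le\kappa\sum_i\lambda_i|u_i^\perp|^2+CNm^{-1/2},\qquad\text{so}\qquad\max_i|u_i^\perp|^2\le\frac{C}{\delta\sqrt m}.
$$

Choose $m$ large in terms of $K$ and $\delta$. Every $u_i$ is then within $\rho/2$ of the projection onto $E$ of either $\bar u$ or a heavy component. These are boundedly many bounded vectors in a space of bounded dimension. Enumerating $E$ and a grid for these vectors gives a polynomial list of centers.

For Step (iii), write $\mathbf A=A\otimes I_d$ and $H=\mathbf A^{-1/2}B\mathbf A^{-1/2}$. Then

$$
\operatorname{tr}H=\frac2N\sum_i\lambda_i\operatorname{tr}B_i\le96L .
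$$

Let $H_+$ be the spectral part of $H$ above $\delta^2/2$. Its rank is at most $192L/\delta^2$. Inequality (9) remains true with $B$ replaced by $\mathbf A^{1/2}H_+\mathbf A^{1/2}$ and $\delta^2$ replaced by $\delta^2/2$. The grid now has bounded dimension, and all diameters and Lipschitz constants are polynomial in $N$. ∎

For the lower bound, we choose the mass of one source atom so that the quadratic part of the objective degenerates. A small perturbation of the targets then makes the optimal value depend on the maximum of a cubic form.

*Proof of Theorem 1* (iii).

**Step (i). A cubic form.** Take a graph with $p$ vertices and clique number $\omega\ge2$. We may assume that $p$ is large. Form $p^3$ disjoint copies of it, and index the coordinates of $\mathbb R^d$ by all their vertices and edges. Thus $p^4\le d\le p^5$. Put

$$
P(y)=\sum_{e=\{j,l\}}y_jy_ly_e,\qquad \sigma=\max_{|y|=1}P(y).
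$$

The Motzkin–Straus theorem [11] states that the maximum of $\sum_{\{j,l\}\text{ edge}}t_jt_l$ on the probability simplex is $\frac12(1-1/\omega)$. Let $s$ be the squared norm of the vertex coordinates. Maximizing over the edge coordinates first gives, as in [12],

$$
\sigma^2=\max_{0\le s\le1}\tfrac12(1-s)s^2(1-1/\omega)=\tfrac2{27}(1-1/\omega). \tag{10}
$$

By polarization, $|\nabla P(y)|\le C|y|^2$.

Take a maximizer supported in a uniformly chosen copy. Multiply its vertex coordinates by independent random signs, and each edge coordinate by the product of the signs of its endpoints. The resulting unit vector $\Xi$ satisfies

$$
P(\Xi)=\sigma,\qquad\mathbb E\,\Xi=0,\qquad\mathbb E(\Xi\cdot\Xi')^2\le p^{-3}. \tag{11}
$$

From now on, a prime on a random vector denotes an independent copy. The vector $\Xi$ is used only in the analysis.

**Step (ii). Realizing the form by a target.** Let $\mathbf e_j$ denote the coordinate vectors. For each edge $e=\{j,l\}$, put mass $1/(4d^2)$ on each of the four unit vectors

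$$
\tfrac13\,(2s_1\mathbf e_j+2s_2\mathbf e_l+s_1s_2\mathbf e_e),\qquad s_1,s_2=\pm1 .
$$

The second moment matrix is diagonal, with entries at most $1/d$. Add symmetric masses at the points $\pm\mathbf e_j$ until it equals $I/d$. Taking the trace shows that the result is a probability measure $\chi$ on the unit sphere. It is centered, and

$$
\int(a\cdot y)^3\chi(da)=\frac{8}{9d^2}P(y).
$$

Expand $\phi(1-2a\cdot y+|y|^2)$ and use the bounds on the derivatives of $k$. This gives, for all $y$,

$$
\begin{gathered}
k*\chi(y)=\phi(1)+q_2|y|^2+h(y),\\
|h(y)-q_3P(y)|\le C|y|^4,\qquad |h(y)|\le C\min\{|y|^2,|y|^3\},
\end{gathered} \tag{12}
$$

where $q_2=\phi'(1)+2\phi''(1)/d$ and $q_3=-32\phi'''(1)/(27d^2)>0$.

**Step (iii). The marginals.** Set

$$
\tau=d^{-\lceil9/\beta\rceil},\qquad w=\frac1\theta-\frac{2\tau q_2}{\kappa}.
$$

Since $\theta>1$, we have $1/(2\theta)<w<1$ for large $p$. This is the only use of the hypothesis $\theta>1$. Take an integer $D\ge\tau^{-10/\beta}$, let $\zeta$ be uniform on $\{\mathbf e_1,2\mathbf e_1,\dots,D\mathbf e_1\}$, and define

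$$
\mu_1=w\delta_0+(1-w)\zeta,\qquad\mu_2=\dots=\mu_N=\tau\chi+(1-\tau)\zeta .
$$

We claim that

$$
V=\inf_U\Bigl\{w\,\mathbb EQ(U)+\sum_i\lambda_i\|w\mathcal L(U_i)-\tau\chi\|_K^2\Bigr\}+O(\tau^5), \tag{13}
$$

where $U$ now denotes the displacement of the atom at the origin.

The decay of $\phi$ gives $\|\zeta\|_K\le CD^{-\beta/2}\le C\tau^5$. We may therefore delete $\zeta$ from the targets. Leaving the other source atoms in place proves the upper bound in (13).

For the lower bound, use $K\ge0$ to discard the interactions of the mass coming from those atoms with itself and with $w\mathcal L(U_i)$. A particle starting at $j\mathbf e_1$ then contributes

$$
Q(u)-2\tau\sum_i\lambda_i\,k*\chi(j\mathbf e_1+u_i).
$$

This is nonnegative unless $|u|\le C$, in which case it is at least $-Cj^{-\beta}$. Averaging over $j$ proves (13).

Put $V_0=\ell\|w\delta_0-\tau\chi\|_K^2$. Expand (13), using $\kappa w+2\tau q_2=\kappa/\theta$. We obtain

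$$
V=V_0+w\inf_UW(U)+O(\tau^5), \tag{14}
$$

where

$$
\begin{aligned}
W(U)&=\mathbb EQ_0(U)+\sum_i\lambda_i\Bigl\{\kappa w|\mathbb EU_i|^2+w\,\mathbb E\,r(|U_i-U_i'|^2)-2\tau\,\mathbb E\,h(U_i)\Bigr\},\\
Q_0(u)&=Q(u)-\frac\kappa\theta\sum_i\lambda_i|u_i|^2 .
\end{aligned}
$$

By (2), the form $Q_0$ is nonnegative and degenerate. By (H1) and the Perron–Frobenius theorem, its kernel consists of the vectors $v\otimes y=(v_iy)_i$, where $v$ is a fixed unit vector with positive entries. Moreover,

$$
Q_0(u)\ge C^{-1}\operatorname{dist}(u,v\otimes\mathbb R^d)^2. \tag{15}
$$

**Step (iv). The leading-order problem.** Put

$$
b_4=w\phi''(0)\sum_i\lambda_iv_i^4,\qquad b_3=2\tau q_3\sum_i\lambda_iv_i^3,\qquad R=\frac{b_3\sigma}{2b_4},\qquad\Delta=\frac{b_4R^4}{4}.
$$

For a bounded centered random vector $Y$, let

$$
\begin{aligned}
W_0(Y)&=\tfrac12b_4\,\mathbb E|Y-Y'|^4-b_3\,\mathbb EP(Y)\\
&=b_4\bigl\{\mathbb E|Y|^4+(\mathbb E|Y|^2)^2+2\mathbb E(Y\cdot Y')^2\bigr\}-b_3\,\mathbb EP(Y).
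\end{aligned}
$$

Since $P(y)\le\sigma|y|^3$, completing squares gives

$$
W_0(Y)\ge b_4\,\mathbb E\bigl[|Y|^2(|Y|-R)^2\bigr]+b_4\bigl(\mathbb E|Y|^2-R^2/2\bigr)^2-\Delta\ge-\Delta. \tag{16}
$$

Conversely, let $Y$ equal $R\,\Xi$ or $0$, each with probability $1/2$. Then (11) gives $W_0(Y)\le-(1-2p^{-3})\Delta$. Take $U=v\otimes Y$ and note that $R\le C\tau$. By (5) and (12),

$$
\inf W\le-(1-2p^{-3})\Delta+C\tau^5. \tag{17}
$$

**Step (v). The matching lower bound.** We show that

$$
\inf W\ge-\Delta-C\tau^{4+\beta}. \tag{18}
$$

It suffices to consider $U$ with $W(U)\le0$. Put $\Theta=\mathbb E\min\{|U|^2,|U|^4\}$. The function $y\mapsto r(|y|^2)$ is convex, so Jensen's inequality gives

$$
\mathbb E\,r(|U_i-U_i'|^2)\ge\mathbb E\,r(|U_i-\mathbb EU_i|^2).
$$

Together with (5), (12) and $W(U)\le0$, this yields

$$
\Theta+|\mathbb EU|^2+\mathbb EQ_0(U)\le C\tau\,\mathbb E\min\{|U|^2,|U|^3\}\le C\tau(\Theta+\Theta^{3/4}).
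$$

For small $\tau$, each term on the left is therefore at most $C\tau^4$. For the event $\Omega=\{|U|>\tau^{1/2}\}$, it follows that

$$
\mathbb P(\Omega)\le C\tau^2,\qquad\mathbb E[|U|;\Omega]\le C\tau^{5/2},\qquad\tau\,\mathbb E[|h(U_i)|;\Omega]\le C\tau^{9/2}.
$$

Let $\tilde U$ have the law of $U$ conditioned on the complement of $\Omega$. Then

$$
|\tilde U|\le\tau^{1/2},\qquad\mathbb E|\tilde U|^4+|\mathbb E\tilde U|^2+\mathbb EQ_0(\tilde U)\le C\tau^4 .
$$

Dropping nonnegative terms from $W$, and using (5) and (12), we obtain

$$
W(U)\ge\sum_i\lambda_i\Bigl\{\tfrac12w\phi''(0)\,\mathbb E|\tilde U_i-\tilde U_i'|^4-2\tau q_3\,\mathbb EP(\tilde U_i)\Bigr\}-C\tau^{4+\beta}. \tag{19}
$$

Put $Y=\sum_iv_i(\tilde U_i-\mathbb E\tilde U_i)$ and $Z=\tilde U-v\otimes Y$. Then $Y$ is centered and $\|Y\|_{L^4}\le C\tau$. By (15), $\mathbb E|Z|^2\le C\tau^4$. Since also $|Z|\le C\tau^{1/2}$, we have $\|Z\|_{L^4}\le C\tau^{5/4}$.

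By Hölder's inequality, replacing $\tilde U$ by $v\otimes Y$ changes the sum in (19) by at most $C\tau^{17/4}$. The sum then becomes $W_0(Y)$. As $\beta\le1/4$, (18) follows from (16).

**Step (vi). Recovering the clique number.** By (10), $\Delta=\Delta_0(1-1/\omega)^2$, where

$$
\Delta_0=\Bigl(\frac2{27}\Bigr)^2\frac{b_3^4}{64\,b_4^3}\ge C^{-1}\tau^4d^{-8}.
$$

Since $\tau^\beta\le d^{-9}$, relations (14), (17) and (18) give

$$
\frac{V_0-V}{w\Delta_0}=\Bigl(1-\frac1\omega\Bigr)^2+O(p^{-3}).
$$

The numbers $(1-1/\omega)^2$ for $2\le\omega\le p$ are at least $p^{-2}$ apart. The quantities $V_0$, $w$ and $\Delta_0$ are computable to the required precision in polynomial time. Hence an approximation of $V$ within $O(\tau^5)$ determines $\omega$.

Finally, round $w$ to a rational number within $\tau^5$. By Lemma 1(a), this changes $V$ by $O(\tau^5)$, and all the data are now rational. Choose $D$ polynomial in $p$ and also at least $\tau^{-5/\eta}$. The input then has polynomial length $n\ge D$, and $n^{-\eta}\le\tau^5$. Since computing the clique number is NP-hard, the theorem follows. ∎

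*Proof of Corollary 3.* For hardness in (a), replace each atom of the preceding instance by a sufficiently small cube, and apply Lemma 1(a) and (b). For hardness in (b), take $M$ polynomially large, round the masses to multiples of $1/M$, and separate coincident source points by small rational shifts. Then apply Lemma 1(a) and (c). The algorithm in (b) follows from Theorem 1(i) with $\varepsilon=1/(4M)$, and Lemma 1(c).

For the algorithm in (a), replace $\nu_i$ and $\mu_i$ in (7), at each round, by empirical measures of $m$ fresh samples. By (6), the expected uniform error in $\Psi_x$ is at most $4\ell/\sqrt m$. Store these samples, and define the displacement $u(x)$ of that round as the output of the minimization procedure applied to them. The current plan is a uniform mixture of the maps defined so far, so one sample from it costs one call of that procedure. The recursion for $\mathcal E_t$ then holds in expectation, with an additional term $C/\sqrt m$. Taking $m=\lceil C\varepsilon^{-2}\rceil$ suffices. The displacements are bounded, so $J(\pi)$ can be estimated by sampling as well. ∎
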